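\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\title{An Analysis of the Critical Points in Least Median of Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tor}{Tor}

\begin{document}

\maketitle

\begin{abstract}
The $(k+1)$th largest absolute residual of a regression model with $p$ parameters and $n$ observations is examined as a function of the parameters. For linear data in general position, it is known to have $\binom{p+k}{p}$ local minima. We show that for arbitrary data it has at most $\binom{p}{i}\binom{p+k-i}{p}$ critical points of index $i$, counted with homological multiplicity. The bound extends to every nonlinear model whose minimax subproblems have acyclic sublevel sets. If any $q$ rows of the design matrix are independent, the response is generic, and $k\le n-p$, the number is at least $\binom{q}{i}\binom{q+k-i}{q}$. Both bounds are sharp. We also characterize the linear data for which the known formula holds, and obtain sharp bounds on the Betti numbers of the sublevel sets.
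\end{abstract}

\section{Introduction}

Rousseeuw's {\it least median of squares\/} (LMS) estimator \cite{Rous84} fits a linear model to the better half of a sample. Let $X$ be an $(n\times p)$-matrix with rows $x_v^\top$, where $n>p\ge1$, and let $y\in\R^n$. Write $f_k(\theta)$ for the $(k+1)$th largest of the numbers
\begin{equation}\label{lin}
r_v(\theta)=|y_v-x_v^\top\theta|,\qquad v\in N=\{1,\dots,n\}.
\end{equation}
The LMS estimate minimizes $f_k$ with $k=\lfloor (n-1)/2\rfloor$.

Krivulin \cite{Kriv92} stated, with a sketch of proof, that $f_k$ has exactly $\binom{p+k}{p}$ local minima for $k\le n-p-1$. The argument needs data in general position; we shall see that full rank of $X$ is not enough. Clarkson \cite{Clar93} proved that the same number bounds the local minima of the $k$-level in a hyperplane arrangement, and a recent proof is given in \cite{Edel24}. Related identities for simple arrangements and for regular LP-type problems appear in \cite{Mulm93,Gart01}. Critical points of higher index were described by Reani and Bobrowski \cite{Rean24} for order statistics of Euclidean distances in general position.

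Our aim is to count the critical points of every index, and to do so without general position. Let $M_{k,i}$ be the number of critical points of $f_k$ of index $i$, with the multiplicities defined in Section~2, so that $M_{k,0}$ is the number of local minima. Put
\[
\mu_i(p,k)=\binom{p}{i}\binom{p+k-i}{p}
\]
for $0\le i\le\min(p,k)$, and $\mu_i(p,k)=0$ otherwise. We prove that
\begin{equation}\label{main}
\mu_i(q,k)\le M_{k,i}\le\mu_i(p,k).
\end{equation}
The upper bound holds for all data, and requires neither linearity nor convexity of the residuals, only a topological condition. The lower bound holds for generic $y$ and $k\le n-p$ whenever any $q$ rows of $X$ are independent. It therefore covers designs with replicates or dummy variables. Krivulin's formula is the case $i=0$, $q=p$, and we also give a necessary and sufficient condition for that formula to hold.

Two special cases of \eqref{main} are close to earlier work. For \eqref{lin}, the upper bound with $i=0$ is essentially Clarkson's. For linear data in general position, the case $q=p$ can also be derived from Krivulin's formula by a local analysis like that in \cite{Rean24}. To our knowledge, the upper bound in its general form, the lower bound for degenerate designs, the criterion for equality, and the bounds on higher Betti numbers are new. The method combines the labelled chain complexes of Bayer and Sturmfels \cite{Baye98} with reduction by a regular sequence, as in Stanley's proof of the upper bound theorem \cite{Stan75}.

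Section~2 sets up the problem. In Section~3 the sublevel sets of $f_k$ are modelled by a complex whose size does not depend on $n$. Section~4 contains the main results, and Section~5 gives three applications.

\section{Representation of the Problem}

Homology is singular, with real coefficients. A {\it model\/} consists of a nonempty open set $\Theta\subset\R^p$ and $n>p$ upper semicontinuous functions $r_v\colon\Theta\to[0,\infty)$. The {\it linear model\/} is \eqref{lin} with $\Theta=\R^p$. For a set $V\subset N$ of discarded observations, put
\[
\varrho_V(\theta)=\max_{v\notin V}r_v(\theta),\qquad
\varphi(V)=\inf_{\Theta}\varrho_V,\qquad
U_t(V)=\{\varrho_V<t\},
\]
with $\varrho_N=0$. The function $\varphi$ does not increase when $V$ grows. As in \cite{Kriv92}, we use the min--max representation
\begin{equation}\label{cover}
f_k=\min_{|V|\le k}\varrho_V,\qquad
D_k(t):=\{f_k<t\}=\bigcup_{|V|\le k}U_t(V),
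\end{equation}
which makes sense for all $k\ge0$.

The model is {\it acyclic\/} if every nonempty $U_t(V)$ has the homology of a point. The linear model is always acyclic, since these sets are convex. We call $v$ a {\it support index\/} of $V$ if $\varphi(V\cup\{v\})<\varphi(V)$. The model is {\it $(q,k)$-regular\/} if every $V$ with $|V|<k$ has at least $q+1$ support indices.

Critical points are counted by the usual type numbers of Morse theory,
\begin{equation}\label{type}
M_{k,i}=\sum_{t\ge0}\dim H_i\bigl(D_k(t+\varepsilon),D_k(t)\bigr),
\end{equation}
where $\varepsilon=\varepsilon(t)>0$ is so small that $\varphi$ takes no value in $(t,t+\varepsilon)$. Lemma~\ref{koszul} will show that, in an acyclic model, the terms do not depend on $\varepsilon$ and vanish unless $t$ is a value of $\varphi$.

With degenerate data, minimizers need not be isolated. By a {\it local minimum\/} of $f_k$ in the linear model we mean a connected component of some set $\{f_k\le t\}$ on which $f_k$ is identically $t$. Thus each strict local minimizer is counted once, and so is the flat bottom of a valley.

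A {\it circuit\/} is a minimal set $C\subset N$ whose rows $x_v$ are linearly dependent; it has at most $p+1$ elements. Let $\lambda_C\in\R^n$ be a vector with support $C$ such that $X^\top\lambda_C=0$, $\|\lambda_C\|_1=1$ and $t_C:=\lambda_C^\top y\ge0$.

\begin{lemma}\label{linear}
In the linear model, the following statements hold.
\begin{enumerate}
\item[(a)] The infimum $\varphi(V)$ is attained. It equals the largest $t_C$ over circuits $C\subset N\setminus V$, or $0$ if there is no such circuit.
\item[(b)] If $C$ is a circuit with $p+1$ elements, then only one $\theta$ satisfies $r_v(\theta)\le t_C$ for all $v\in C$.
\item[(c)] For $i=0$, the term of \eqref{type} at $t$ is the number of local minima of $f_k$ with value $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By linear programming duality, $\varphi(V)$ is attained and equals the maximum of $\lambda^\top y$ over the vectors $\lambda$ that vanish on $V$ and satisfy $X^\top\lambda=0$, $\|\lambda\|_1\le1$. Such a vector is a sum of multiples of the $\lambda_C$ whose signs agree with its own. The norms of the summands add up, which gives the claim.

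(b) We have $t_C=\sum_{v\in C}\lambda_{C,v}(y_v-x_v^\top\theta)$ for every $\theta$. The inequalities force $y_v-x_v^\top\theta=t_C\operatorname{sign}\lambda_{C,v}$ for $v\in C$, and these equations have rank $p$.

(c) The term counts the components of $D_k(t+\varepsilon)$ that miss $D_k(t)$. Compare the open convex sets $U_{t+\varepsilon}(V)$ with the closed convex sets $\{\varrho_V\le t\}$, for $|V|\le k$. In both finite families, the members indexed by $V$ and $W$ meet exactly when $\varphi(V\cap W)\le t$. Hence the components of the two unions correspond to each other. In both unions, a component meets $D_k(t)$ exactly when it contains a member with $\varphi(V)<t$.
\end{proof}

We call $y$ {\it generic\/} if the numbers $t_C$ are positive and distinct. For any $X$, this excludes only finitely many hyperplanes. If $y$ is generic and $N\setminus V$ contains a circuit, then by (a) the support indices of $V$ are the elements of the circuit in $N\setminus V$ with the largest $t_C$.

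\section{An Analysis of the Sublevel Sets}

Throughout this section the model is acyclic. We use two facts from topology. The singular simplices that lie in members of an open cover span a subcomplex whose inclusion is an isomorphism on homology \cite[Proposition~2.21]{Hatc02}. An open subset of $\R^p$ has no homology in degrees $p$ and above \cite[Proposition~3.29]{Hatc02}.

Let $S=\R[w_1,\dots,w_n]$, graded by degree. From commutative algebra we use the following facts \cite[Chapter~1]{Brun98}. The depth and the projective dimension of a nonzero finitely generated graded $S$-module add up to $n$. The Koszul complex of a sequence that is regular on a module has no homology in positive degrees with coefficients in that module.

Write $w^V=\prod_{v\in V}w_v$, and $\varphi(m)=\varphi(\supp m)$ for a monomial $m$. For $t\ge0$, let $I_t\subset S$ be the ideal spanned by the monomials with $\varphi(m)<t$. These ideals increase from $I_0=0$ to $S$, and only finitely many are distinct. Let $L\subset S_1$ be the span of the differences $w_v-w_{v'}$. Then $S/(L)=\R[z]$, where $z$ is the common image of the variables.

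\begin{lemma}\label{resolution}
There are graded free resolutions $F(t)$ of the ideals $I_t$, increasing with $t$, such that the degree $k$ part of $F(t)\otimes_S\R[z]$ is a subcomplex of the singular complex of $D_k(t)$ that computes its homology. These identifications commute with the maps induced by increasing $t$. Moreover, $I_t$ has projective dimension at most $p$.
\end{lemma}

\begin{proof}
Put $F(0)=0$. For $t>0$ and a singular simplex $\sigma$ in $\Theta$, let $V_t(\sigma)$ be the set of those $v$ for which $r_v\ge t$ somewhere on $\sigma$. Then $\sigma$ lies in $U_t(V)$ exactly when $V_t(\sigma)\subset V$. Let $F(t)\subset S\otimes_\R C_*(\Theta)$ be the free submodule with basis
\[
e_\sigma=w^{V_t(\sigma)}\otimes\sigma .
\]
The set $V_t(\sigma)$ can only shrink when $\sigma$ is replaced by a face or $t$ is increased. Hence the $F(t)$ form an increasing family of subcomplexes. As a complex of vector spaces,
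\[
F(t)=\bigoplus_m\; m\otimes C_*\bigl(U_t(\supp m)\bigr),
\]
where $m$ runs over all monomials. A summand is zero if $m\notin I_t$, and has the homology of a point otherwise. Thus the augmentation makes $F(t)$ a resolution of $I_t$.

The degree $k$ part of $F(t)\otimes_S\R[z]$ has the basis $z^{k-|V_t(\sigma)|}e_\sigma$, where $|V_t(\sigma)|\le k$. Identify this element with $\sigma$. The differential becomes the ordinary boundary, and we obtain the complex of simplices subordinate to the open cover \eqref{cover}. Both increasing $t$ and multiplying by $z$ send $\sigma$ to $\sigma$.

Setting $z=0$, we conclude that
\[
\Tor_j^S(I_t,\R)_k\cong H_j\bigl(D_k(t),D_{k-1}(t)\bigr),\qquad D_{-1}(t)=\emptyset .
\]
Both sets are open in $\R^p$, so the exact sequence of the pair shows that this group vanishes for $j>p$. The bound on the projective dimension follows.
\end{proof}

The last assertion is a dual form of the known Leray property of nerves of good covers. A related description of the regularity of monomial ideals is given in \cite{Dao19}. We now remove all but $p+1$ variables, for all $t$ at once. It is essential that the linear forms used lie in $L$.

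\begin{lemma}\label{reduction}
There is a subspace $A\subset L$ of dimension $n-p-1$ such that the polynomial ring $R=S/(A)$ and its ideals $J_t=I_tR$ have the following properties.
\begin{enumerate}
\item[(a)] For all $t$, the map $I_t\otimes_SR\to J_t$ is an isomorphism, and $\Tor^S_j(I_t,R)=0$ for $j>0$.
\item[(b)] The images of any $p+1$ of the variables $w_v$ form a basis of $R_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=n-p-1$. Consider the finite list consisting of the nonzero proper ideals $I_t$ and the ideals generated by $p+1$ variables. By Lemma~\ref{resolution}, $S/I$ has depth at least $d$ for every $I$ on the list.

Suppose that $\ell_1,\dots,\ell_j\in L$, with $0\le j<d$, form a regular sequence on all these rings. Each ring $S/(I,\ell_1,\dots,\ell_j)$ has positive depth, so none of its associated primes is $(w_1,\dots,w_n)$. Such a prime contains a nonconstant monomial, and hence a variable. It cannot contain $L$, for it would then contain all the variables. As $L$ is not a finite union of proper subspaces, some $\ell_{j+1}\in L$ avoids all these primes and extends the sequence.

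Let $A$ be the span of $\ell_1,\dots,\ell_d$. These forms are independent modulo any $p+1$ variables, which gives (b). Their Koszul complex resolves $R$, so regularity gives $\Tor_j^S(S/I_t,R)=0$ for $j>0$. This is also true when $I_t$ is $0$ or $S$. Now (a) follows from the exact sequence $0\to I_t\to S\to S/I_t\to0$.
\end{proof}

Put $E=L/A\subset R_1$. Then $\dim E=p$ and $R/(E)=\R[z]$. For a graded $S$-module $Q$, let $K^k(L,Q)$ be the degree $k$ part of its Koszul complex with respect to $L$. Its $i$th term is $\bigwedge^iL\otimes Q_{k-i}$, and
\[
\partial(l_1\wedge\dots\wedge l_i\otimes g)=\sum_{j=1}^i(-1)^{j-1}\,l_1\wedge\dots\wedge\widehat{l_j}\wedge\dots\wedge l_i\otimes l_jg .
\]
We use the same notation over other polynomial rings.

\begin{lemma}\label{koszul}
For $0\le s\le t$ and all $i,k\ge0$,
\[
H_i\bigl(D_k(t),D_k(s)\bigr)\cong H_iK^k(L,I_t/I_s)\cong H_iK^k(E,J_t/J_s).
\]
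\end{lemma}

\begin{proof}
Tensor $F(t)$ over $S$ with the Koszul resolution of $S/(L)$. The two augmentations map the total complex to $F(t)\otimes_S\R[z]$ and to the Koszul complex of $I_t$. Both maps are isomorphisms on homology, since both factors are free resolutions, and both are natural in $t$. Take degree $k$ parts and pass to the mapping cones of the maps from level $s$ to level $t$. By Lemma~\ref{resolution}, the cone at one end computes $H_*(D_k(t),D_k(s))$. The cone at the other end computes $H_*K^k(L,I_t/I_s)$.

By Lemma~\ref{reduction}(a), $F(t)\otimes_SR$ is a free resolution of $J_t$ over $R$. Its reduction modulo $E$ is again $F(t)\otimes_S\R[z]$. The same argument over $R$ therefore identifies the first group with the third.
\end{proof}

Let $0=\tau_1<\dots<\tau_c$ be the values of $\varphi$, and put $\tau_{c+1}=\tau_c+1$. Define
\[
G=\bigoplus_{b=1}^c I_{\tau_{b+1}}/I_{\tau_b},\qquad
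\bar G=G/AG=\bigoplus_{b=1}^c J_{\tau_{b+1}}/J_{\tau_b},
\]
where the last equality comes from Lemma~\ref{reduction}(a). The module $G$ has one basis vector $[m]$ for each monomial $m$, lying in the summand with $\tau_b=\varphi(m)$. The variables act by
\begin{equation}\label{action}
w_v[m]=\begin{cases}0,&\text{if $v$ is a support index of $\supp m$},\\ [w_vm],&\text{otherwise}.\end{cases}
\end{equation}
Since the $J_t$ increase from $0$ to $R$, and by Lemma~\ref{koszul}, we have
\begin{gather}
\dim\bar G_j=\dim R_j=\binom{p+j}{p},\label{dim}\\
M_{k,i}=\dim H_iK^k(L,G)=\dim H_iK^k(E,\bar G).\label{count}
\end{gather}

\section{The Number of Critical Points}

We are ready to prove the main result.

\begin{theorem}\label{bounds}
In every acyclic model, $M_{k,i}\le\mu_i(p,k)$ for all $i,k\ge0$. If the model is also $(q,k)$-regular, with $1\le q\le p$, then $M_{k,i}\ge\mu_i(q,k)$ for all $i$. In particular, a $(p,k)$-regular acyclic model has
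\[
M_{k,i}=\binom{p}{i}\binom{p+k-i}{p},\qquad i=0,1,\dots,p .
\]
\end{theorem}

\begin{proof}
By \eqref{dim}, the $i$th term of $K^k(E,\bar G)$ has dimension $\mu_i(p,k)$. The upper bound follows from \eqref{count}.

For the lower bound, let $R'=\R[u_0,\dots,u_q]$, let $E'$ be the span of $u_1,\dots,u_q$, and define a ring homomorphism
\[
\pi\colon S\to R',\qquad \pi(w_v)=u_0+vu_1+\dots+v^qu_q .
\]
By the Vandermonde determinant, the images of any $q+1$ variables form a basis of $R'_1$, and their differences span $E'=\pi(L)$. The ideals $\pi(I_t)$ increase from $0$ to $R'$. Hence the $R'$-module
\[
G'=\bigoplus_{b=1}^c\pi(I_{\tau_{b+1}})/\pi(I_{\tau_b})
\]
has $\dim G'_j=\binom{q+j}{q}$. The map $\pi$ induces a surjection $G\to G'$ and a chain map
\begin{equation}\label{chain}
K^k(L,G)\longrightarrow K^k(E',G').
\end{equation}

For each monomial $m$ of degree less than $k$, choose $q+1$ support indices of $\supp m$. The corresponding variables annihilate $[m]$ by \eqref{action}, so all of $R'_1$ annihilates the image of $[m]$. Consequently, $K^k(E',G')$ has zero differential, and its $i$th homology has dimension $\mu_i(q,k)$.

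It remains to see that \eqref{chain} is surjective on homology. This is clear for $i=0$. For $i\ge1$, take a monomial $m$ of degree $k-i$, and let $L_m\subset L$ be spanned by the differences of the variables chosen for $m$. The space $\bigwedge^iL_m\otimes[m]$ consists of cycles, and $\pi(L_m)=E'$. As $m$ varies, the images of these spaces span $\bigwedge^iE'\otimes G'_{k-i}$.
\end{proof}

For the linear model, neither bound can be improved.

\begin{theorem}\label{designs}
Let $1\le q\le p$ and $0\le k\le n-p$. If any $q$ rows of $X$ are linearly independent and $y$ is generic, then \eqref{main} holds for all $i$. For each such choice of $n,p,q,k$, either bound is attained, for all $i$ at once, by a matrix of rank $p$ satisfying the hypothesis.
\end{theorem}

\begin{proof}
If $|V|<k$, then $N\setminus V$ has more than $p$ elements and contains a circuit. Every circuit has at least $q+1$ elements. By the remark following Lemma~\ref{linear}, the model is $(q,k)$-regular, and Theorem~\ref{bounds} applies. If any $p$ rows are independent, the upper bound is attained.

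For the lower bound, let $X$ be block diagonal with two blocks: an $((n-p+q)\times q)$-matrix $X_0$ in which any $q$ rows are independent, and the identity matrix of order $p-q$. Then $X$ has rank $p$, and any $q$ of its rows are independent. All circuits lie in the first block. By Lemma~\ref{linear}(a), each $I_t$ is obtained from the corresponding ideal for $X_0$ by adjoining variables to the ring. It thus has projective dimension at most $q$. Lemma~\ref{reduction} and the proof of the upper bound use $p$ only as a bound on this dimension. They apply with $q$ in place of $p$ and give $M_{k,i}\le\mu_i(q,k)$.
\end{proof}

With $q=1$, this example has full rank and only $k+1$ local minima, whatever $p$ is. We next determine exactly when the formula of \cite{Kriv92} is valid.

\begin{theorem}\label{criterion}
Consider the linear model with arbitrary $X$ and $y$, and let $1\le k<n$. The following conditions are equivalent:
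\begin{enumerate}
\item[(i)] $f_j$ has exactly $\binom{p+j}{p}$ local minima for every $j\le k$;
\item[(ii)] $M_{j,i}=\mu_i(p,j)$ for every $j\le k$ and every $i$;
\item[(iii)] the model is $(p,k)$-regular.
\end{enumerate}
If $y$ is generic, they are also equivalent to the single case $j=k$ of {\rm(i)}.
\end{theorem}

\begin{proof}
Theorem~\ref{bounds} and Lemma~\ref{linear}(c) give (iii)$\Rightarrow$(ii)$\Rightarrow$(i). We prove the converse in three steps. Let $P\subset\R^n$ be the common zero set of the forms in $A$. It has dimension $p+1\ge2$ and contains $\mathbf 1=(1,\dots,1)$.

{\it Step 1. If $j\ge1$ and $M_{j,0}=\binom{p+j}{p}$, then}
\begin{equation}\label{socle}
S_1G_{j-1}=AG_{j-1}.
\end{equation}
Let $a\in P$ have no zero coordinate, and let $L_a\supset A$ be the space of linear forms vanishing at $a$. The substitution $w_v\mapsto w_v/a_v$ preserves every $I_t$ and carries $L$ to $L_a$. By \eqref{dim} and \eqref{count},
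\[
\dim(G/L_aG)_j=\dim(G/LG)_j=M_{j,0}=\dim(G/AG)_j .
\]
Hence $L_aG_{j-1}=AG_{j-1}$. Apply this to $\mathbf 1$ and to a nearby point $a\in P$ not proportional to $\mathbf 1$. Since $L+L_a=S_1$, we get \eqref{socle}.

{\it Step 2. Suppose \eqref{socle} holds for $j=k$. If $|V|<k$, $B\subset N\setminus V$ and $\varphi(N\setminus B)=\varphi(V)$, then $|B|\ge p+1$.}

Assume that $|B|\le p$, and put $t=\varphi(V)$. By Lemma~\ref{reduction}(b), some $a\in P$ has its zero coordinates exactly in $B$. Define a linear functional $\chi$ on $G$ by $\chi([m])=m(a)$ if $\varphi(m)=t$, and $\chi([m])=0$ otherwise. A monomial with $\varphi(m)<t$ involves a variable indexed by $B$, so it vanishes at $a$. Together with \eqref{action}, this gives $\chi(w_vg)=a_v\chi(g)$ for all $v$ and $g$. In particular, $\chi$ vanishes on $AG$. However, for $v\notin B$,
\[
\chi\bigl(w_v^{k-|V|}[w^V]\bigr)=a_v^{k-|V|}\,w^V(a)\ne0,
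\]
and the argument of $\chi$ lies in $S_1G_{k-1}$. This contradicts \eqref{socle}.

Taking $B=\emptyset$, and then taking $B$ to be a circuit, we see that $\varphi(V)>0$ and that every circuit $C\subset N\setminus V$ with $t_C=\varphi(V)$ has $p+1$ elements. For generic $y$ this is already (iii), which proves the last assertion of the theorem.

{\it Step 3. Condition {\rm(i)} implies {\rm(iii)}.}
Let $|V|<k$ and $t=\varphi(V)$. Choose a minimal $W\subset V$ with $\varphi(W)=t$. Every support index of $W$ is one of $V$, so it suffices to treat $W$. Let $\theta^*$ minimize $\varrho_W$. By the minimality of $W$, we have $r_v(\theta^*)>t$ for all $v\in W$.

If $W'\supset W$ and $\varphi(W')=t$, then $\theta^*$ is the only minimizer of $\varrho_{W'}$. Indeed, since $t>0$, the set $N\setminus W'$ contains a circuit with $t_C=t$. This circuit has $p+1$ elements by Step~2 applied to $W$, and Lemma~\ref{linear}(b) applies.

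Suppose now that $w_{v'}[m]=w_v[w^W]\ne0$ for a monomial $m$. Then $W'=W\cup\{v\}$ contains $\supp m$, and $\varphi(m)=\varphi(W')=t$. A minimizer of $\varrho_{\supp m}$ also minimizes $\varrho_{W'}$, and so equals $\theta^*$. It follows that $W\subset\supp m$. As $\deg m=|W|$, we get $m=w^W$.

The space $T=S_1[w^W]$ is spanned by basis vectors of $G$, one for each $v\in N$ that is not a support index of $W$. We have just shown that the coordinate projection of $G$ onto $T$ annihilates $S_1[m]$ for every $m\ne w^W$. By Step~1, $T\subset AG_{|W|}$, and projecting gives $T=A[w^W]$. Thus $\dim T\le n-p-1$, and $W$ has at least $p+1$ support indices.
\end{proof}

For the LMS objective with $n\ge2p$, all three theorems apply with $k=\lfloor(n-1)/2\rfloor$.

\section{Applications}

\paragraph*{Topology of the set of good fits.}
The set $D_k(t)$ consists of the parameters that fit all but at most $k$ observations with error less than $t$. Its Betti numbers have a sharp bound that does not depend on $n$.

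\begin{theorem}\label{betti}
In every acyclic model, $\dim H_0(D_k(t))\le\binom{p+k}{p}$, and
\[
\dim H_i(D_k(t))\le\sum_{j>i}(-1)^{j-i-1}\mu_j(p,k),\qquad i\ge1 .
\]
For each $i\le k$ and each $n>p$ with $n\ge p+k-i$, the bound is attained by a linear model.
\end{theorem}

\begin{proof}
Lemma~\ref{koszul} with $s=0$ gives $H_i(D_k(t))\cong H_iK^k(E,J_t)$. This is a subquotient of the space $Z_i$ of $i$-cycles of $K^k(E,R)$. The latter complex is exact in positive degrees and has terms of dimensions $\mu_j(p,k)$. Hence $\dim Z_i$ equals the stated bound.

For sharpness, put $e=k-i$. Take $p+e$ observations such that any $p$ of their rows are independent and no $p+1$ of them can be fitted exactly. Give the remaining observations $x_v=0$ and $y_v=0$. For small $t>0$, the ideal $I_t$ is generated by the $\binom{p+e}{p}$ squarefree monomials of degree $e$ in $p+e$ variables. By Lemma~\ref{reduction}(a), $J_t\cong I_t/AI_t$ vanishes in degrees below $e$ and is all of $R_e$ in degree $e$. So the $(i+1)$th term of $K^k(E,J_t)$ is zero, and its $i$th homology is $Z_i$.
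\end{proof}

Take $r_v$ to be the indicator function of the complement of an open set, and $t=1$. Theorem~\ref{betti} then applies to the points that lie in all but at most $k$ members of a finite family of open convex sets in $\R^p$, or of any good cover. In the plane, for example, this region has first Betti number at most $\binom k2$. The case $i=0$ is closely related to the upper bound theorem of Kalai and Eckhoff \cite{Kala84,Eckh85} and to \cite[Theorem~4.4]{Edel24}.

\paragraph*{Nonlinear regression.}
Every model with convex $\Theta$ and continuous quasiconvex $r_v$ is acyclic. Examples are $|y_v-g(x_v^\top\theta)|$ with a continuous monotone link $g$, norms of vector-valued affine residuals, and absolute residuals of a ratio of affine functions on the domain where the denominators are positive. Distances to $n$ points in a complete Riemannian metric of nonpositive curvature on $\R^p$ also give an acyclic model, since the balls are geodesically convex.

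In any acyclic model with continuous $r_v$, the function $f_k$ has at most $\binom{p+k}{p}$ strict local minimizers and at most $\binom kp$ strict local maximizers. To see this, surround finitely many such points of value $t$ by small disjoint closed balls. For minimizers and small $\varepsilon$, each ball contains a component of $D_k(t+\varepsilon)$ that misses $D_k(t)$. For maximizers, the balls represent classes in $H_p(D_k(t+\varepsilon),D_k(t))$. These are independent, as one sees by mapping to the local homology at their centres. It remains to apply Theorem~\ref{bounds} with $i=0$ and $i=p$.

\paragraph*{Local minima of low value.}
The chain map \eqref{chain} respects the decomposition of $G$ and $G'$ by levels. Under the hypotheses of Theorem~\ref{designs}, the number of local minima of $f_k$ with value less than $t$ is therefore at least $\dim\pi(I_t)_k$. Let $0\le j\le k$ and $t>\min f_{k-j}$. Then $\pi(I_t)$ contains a nonzero form of degree $k-j$, together with its products with all forms of degree $j$. Letting $t$ decrease, we find that at least $\binom{q+j}{q}$ local minima of $f_k$ have value at most $\min f_{k-j}$.

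\end{document}
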